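\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\ones}{\mathbf{1}}

\begin{document}

\title{Solving the well-conditioned binary huberized support vector machine exactly in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal gradient method finds the support of the huberized support vector machine (HSVM) after finitely many steps on nondegenerate data, but the number of steps cannot be bounded in terms of the dimensions and the condition number $\kappa$. We show that the cost of the exact solution can be so bounded, for arbitrary real data, provided that the smoothing and ridge parameters are positive. Cost is measured in exact arithmetic operations and comparisons. For the binary-class model with $n$ samples and $p$ features, we give a randomized method that always returns the exact solution and uses $\widetilde O((n+p)^\omega+\kappa^2(n+p)^2)$ operations in expectation, where $\omega$ is an exponent of matrix multiplication. The first term is the cost of one dense linear system. For the binary- and multi-class models, we give a deterministic method whose cost is polynomial in the dimensions and $\log\kappa$. Both results are proved for general classes of strictly convex quadratic programs. Finally, we show that a strongly polynomial algorithm for the model without smoothing, or without the ridge penalty on the weights, would give one for linear programming.

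\medskip\noindent
\textbf{Keywords} Support vector machine $\cdot$ Huberized hinge loss $\cdot$ Elastic net $\cdot$ Support identification $\cdot$ Strongly polynomial algorithm $\cdot$ Sketching
\end{abstract}

\section{Introduction}
A linear support vector machine (SVM) \cite{CV} classifies a point $x\in\R^p$ by the sign of $b+x^\top w$. The pair $(b,w)$ is fitted to samples $x_1,\dots,x_n$ with labels $y_i\in\{+1,-1\}$. Wang, Zhu and Zou \cite{WZZ} combined the elastic net penalty \cite{ZH} with a smoothed version of the hinge loss $[1-t]_+$, namely
\begin{equation}\label{eq:phi}
\phi_H(t)=\min_{\xi\in\R}\Big\{[\xi]_++\frac{(1-t-\xi)^2}{2\delta}\Big\}.
\end{equation}
This function is zero for $t\ge1$, equals $(1-t)^2/(2\delta)$ on $[1-\delta,1]$, and is linear for $t\le1-\delta$. Xu, Akrotirianakis and Chakraborty \cite{XAC} developed proximal gradient (PG) methods for the binary-class huberized SVM (B-HSVM)
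\begin{equation}\label{eq:B}
\min_{b,w}\ \frac1n\sum_{i=1}^n\phi_H\big(y_i(b+x_i^\top w)\big)+\lambda_1\|w\|_1+\frac{\lambda_2}2\|w\|^2+\frac{\lambda_3}2b^2
\end{equation}
and, for labels $y_i\in\{1,\dots,J\}$, the multi-class model (M-HSVM)
\begin{equation}\label{eq:M}
\begin{aligned}
\min_{b,W}\ &\frac1n\sum_{i=1}^n\sum_{j\ne y_i}\phi_H(b_j+x_i^\top w_j)+\lambda_1\|W\|_1+\frac{\lambda_2}2\|W\|_F^2+\frac{\lambda_3}2\|b\|^2\\
\text{s.t. }&W\ones=0,\quad \ones^\top b=0.
\end{aligned}
\end{equation}
Here $w_j$ is the $j$-th column of $W$, $\|W\|_1$ is the entrywise $\ell_1$ norm, and $\ones$ is the all-ones vector.

Besides linear convergence, \cite{XAC} gives a finite identification result for the support and builds a two-stage method on it: first find the support by PG, then solve a smaller problem. The first stage is short in their experiments. However, its length has no bound in terms of dimension and conditioning. Take $n=p=1$, $x_1=y_1=\delta=\lambda_2=\lambda_3=1$ and $\lambda_1=\frac12-\epsilon$ with $0<\epsilon<\frac12$. The solution has $w\neq0$. Starting from $(b,w)=(1,0)$, the first stage produces $b^k=(1+3^{-k})/2$ and $w^k=0$ for all $k\le\log_3\frac1{2\epsilon}$.

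Suppose that we knew the sign of every optimal weight, and the piece of $\phi_H$ on which every sample lies. The solution would then come from one linear system. This paper asks how much more it costs to find that pattern. For well-conditioned binary problems with $n$ and $p$ of the same order, we show that a polylogarithmic factor suffices, however close the data are to being degenerate.

\subsection{Related work}
Quantitative identification results for PG, such as \cite{NSH}, depend on a strict complementarity gap like the number $\epsilon$ above. Path-following methods \cite{WZZ} are exact, but regularization paths can have exponentially many pieces for the SVM \cite{GJM} and for the lasso \cite{MY}, even on inputs of polynomial bit length \cite{Sharma}.

Convex quadratic programs are solvable in polynomial time \cite{KTK}, with an operation count that grows with the bit length of the input. Interior point methods reach the current matrix multiplication time for linear programming and empirical risk minimization \cite{CLS,LSZ}. They return approximate solutions, and their cost grows with the number of digits required.

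Tardos \cite{Tardos} solved linear programs with a number of operations that depends only on the constraint matrix; see \cite{VY,DNV} for real data. Granot and Skorin-Kapov \cite{GSK} extended her method to strictly convex quadratic programs, with a count that depends on the bit length of the Hessian. Strongly polynomial algorithms are known for separable quadratic flows \cite{Vegh} and for Hessians with special sign or dominance structure \cite{Chandra,PH}. Radons \cite{Radons} solves absolute value equations by a signed Gaussian elimination under restrictive conditions on the maximum norm of the matrix.

The closest work is that of Fujishige, Kitahara and V\'egh \cite{FKV}, who alternate gradient steps with least squares solves. For nonnegative least squares they bound the number of iterations by a polynomial in the dimension and in condition measures of the matrix. Each of their iterations solves linear systems, and the dependence on conditioning is polynomial rather than logarithmic.

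We borrow several ideas. Fixing variables from approximate solutions is due to Tardos, and our proximity lemma follows the sensitivity argument of \cite{CGST}. The analysis of gradient steps with slowly growing support is in the style of \cite{SSZ}. Subspace embeddings for least squares go back to \cite{Sarlos}, and they are used in \cite{DG} to select pivots in QR factorization.

\subsection{Contributions}
Let $\delta,\lambda_2,\lambda_3>0$ and $\lambda_1\ge0$, and let $\kappa$ be the condition number defined in \eqref{eq:kappa} below. It is bounded by a constant in the binary model when $\delta,\lambda_2,\lambda_3$ are fixed and the samples have bounded norm. An \emph{operation} is an exact addition, subtraction, multiplication, division or comparison of real numbers, or a fair coin toss. We fix $\omega\in(2,3]$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.38$ \cite{CW}. The symbol $\widetilde O$ hides powers of the logarithms of the dimension and $\kappa$.

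Our main result is a randomized method that solves B-HSVM exactly in
\[
\widetilde O\big((n+p)^\omega+\kappa^2(n+p)^2\big)
\]
expected operations. The leading term does not involve $\kappa$, and no gap or bit length appears. The result holds for every strictly convex quadratic program over the nonnegative orthant, given bounds on the spectrum of its Hessian (Theorem~\ref{thm:fast}). A method that fixes one variable per round and uses one dense gradient per round already has cubic cost. We know of no earlier subcubic bound for the exact solution of this class, even for constant $\kappa$.

Our second method is deterministic and covers M-HSVM as well. It minimizes a strictly convex quadratic with real coefficients over a polyhedron with an integer constraint matrix. Its cost is polynomial in the encoding length of that matrix and the logarithm of the condition number (Theorem~\ref{thm:log}). Thus the bit length of the Hessian in \cite{GSK} can be replaced by the logarithm of its condition number.

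Finally, we show that setting either $\delta=0$ or $\lambda_2=0$ makes \eqref{eq:B} at least as hard as linear programming under strongly polynomial reductions, even for bounded data (Theorem~\ref{thm:hard}).

\subsection{Structure of the paper}
Section~\ref{sec:alg} describes the two methods and states their complexity. Section~\ref{sec:hard} treats the cases $\delta=0$ and $\lambda_2=0$, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Algorithms and complexity analysis}\label{sec:alg}
We first write both models as well-conditioned quadratic programs. We then present one method for sign constraints and one for general integer constraint matrices.

\subsection{Overview of the reformulation}
Collect the biases and weights in a vector $u\in\R^{p'}$. Let $X\in\R^{n'\times p'}$ be the matrix that maps $u$ to the arguments of $\phi_H$. Thus $(n',p')=(n,p+1)$ in \eqref{eq:B}, and $(n',p')=(n(J-1),(p+1)J)$ in \eqref{eq:M}. Define
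\begin{equation}\label{eq:kappa}
\mu=\min\{\lambda_2,\lambda_3,1/\delta\},\qquad L=\max\{\lambda_2,\lambda_3\}+\frac{\|X\|_F^2}{n\delta},\qquad \kappa=\frac L\mu .
\end{equation}
For B-HSVM, $\|X\|_F^2/(n\delta)$ is the Lipschitz constant $L_f$ of \cite{XAC}.

We consider problems of the form
\begin{equation}\label{eq:QP}
\min_{v\in\R^N}\ \tfrac12v^\top Qv+c^\top v\quad\text{s.t. }Av\le h,\qquad\text{where }\nu I\preceq Q\preceq\bk\nu I .
\end{equation}
Throughout, $N\ge2$, $Q$ is symmetric, the constraints are feasible, and the numbers $\nu>0$ and $\bk\ge1$ are part of the input. The unique solution is denoted by $v^*$.

\begin{proposition}\label{prop:qp}
Let $\delta,\lambda_2,\lambda_3>0$ and $\lambda_1\geq0$. With $O(N^\omega+\log\kappa)$ operations, each of \eqref{eq:B} and \eqref{eq:M} can be reduced to \eqref{eq:QP} with $N=2(n'+p')$, $\bk=51\kappa$, $h=0$, and all entries of $A$ in $\{0,\pm1\}$. For \eqref{eq:B}, the only constraint is $v\ge0$.
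\end{proposition}

\subsection{Exact method for binary-class HSVM}\label{sec:fast}
In this subsection the constraint is $v\ge0$. Let $K$ be the least power of two with $K^2\ge\bk$. After dividing the objective by $\nu K$, we have $K^{-1}I\preceq Q\preceq KI$. The solution and its slack $s^*=Qv^*+c$ are characterized by
\begin{equation}\label{eq:kkt}
v^*\ge0,\qquad s^*\ge0,\qquad (v^*)^\top s^*=0.
\end{equation}

We work with vectors $z=(v;s;\theta)\in\R^{2N+1}$ and call the coordinates $v_i$ and $s_i$ \emph{partners}. Let $z^*=(v^*;s^*;1)$ and $e_\theta=(0;0;1)$. Define the quadratic forms
\[
\pi(z)=2v^\top s,\qquad R(z)=(Qv-s+\theta c)^\top Q^{-1}(Qv-s+\theta c).
\]
Both vanish at $z^*$.

The method maintains an ordered list $P$ of coordinates, other than $\theta$, that have been proved positive in $z^*$. Their partners are zero in $z^*$, so $|P|\le N$. The set $U$ of \emph{undecided} coordinates consists of those other than $\theta$, $P$ and the partners of $P$. Eliminating the coordinates in $P$ gives the positive semidefinite form
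\[
R_P(z)=\min\{R(z+d):\supp(d)\subseteq P\}.
\]

Two observations make the method fast. First, if an accurate solve can prove only a few more coordinates positive, then $z^*_U$ is nearly sparse, and sparse iterates suffice to approximate it. Second, $R_P(z^*)=0$, so it is enough to know $R_P$ up to a constant factor, and only on sparse vectors. A matrix with few rows holds that information. We keep one such matrix for each level of sparsity and update the large ones rarely.

\paragraph{The sketches.}
Let $\ell=\lceil\log_2(2N+1)\rceil$ and $\eta=1/(5\ell)$. For $0\le j\le\ell$, let $P_j$ consist of the first $2^j\lfloor|P|/2^j\rfloor$ elements of $P$. Then $P_0=P$, $P_\ell=\emptyset$, and $D_j=P_j\setminus P_{j+1}$ has either $0$ or $2^j$ elements.

Compute once an $N\times N$ matrix $B$ with $Q^{-1}\preceq B^\top B\preceq4Q^{-1}$, and set $Y_\ell=B\,[\,Q,\,-I,\,c\,]$. For $j<\ell$, let $Z_j$ consist of the columns of $Y_{j+1}$ indexed by $D_j$, and set
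\begin{equation}\label{eq:sketch}
C_j=(Z_j^\top Z_j)^{-1}Z_j^\top Y_{j+1},\qquad Y_j'=Y_{j+1}-Z_jC_j,\qquad Y_j=S_jY_j'.
\end{equation}
If $D_j$ is empty, this means $Y_j'=Y_{j+1}$. The matrix $S_j$ has $m_j$ rows and independent entries $\pm(1+\eta)/\sqrt{m_j}$. Here $m_j$ is the least power of four above $C_0\,2^j\ell^3$, for a sufficiently large absolute constant $C_0$. If $m_j\ge N$, we take $S_j=I$ instead.

Level $j$ is recomputed, with a fresh $S_j$, exactly when $P_j$ changes. A change of $P_{j+1}$ forces a change of $P_j$, so \eqref{eq:sketch} holds at all times.

\paragraph{The PG step.}
A \emph{trial} with parameter $k$ tries to prove $k$ more coordinates positive. It chooses a level $j$, puts $F=P\setminus P_j$, and approximately minimizes
\[
\Phi(z)=\pi(z)+\|Y_jz\|^2
\]
over the set
\[
\mathcal Z=\{z:\ \theta=1,\ z_U\ge0,\ \supp(z)\subseteq U\cup F\cup\{\theta\}\}.
\]
It uses PG steps that admit at most $2k$ new undecided coordinates:
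\begin{equation}\label{eq:pg}
z^+\in\arg\min\Big\{\langle\nabla\Phi(z),z'-z\rangle+17K\|z'-z\|^2:\ z'\in\mathcal Z,\ |\supp(z'_U)\setminus\supp(z)|\le2k\Big\}.
\end{equation}
To compute $z^+$, take a gradient step of length $1/(34K)$ on $U\cup F$ and take positive parts on $U$. Among the coordinates of $U$ that vanish in $z$, keep only the $2k$ largest. The number of steps is
\[
T=17K^2\ell\lceil\log_2\Gamma\rceil,\qquad\text{where }\Gamma=128K^2N.
\]
Algorithm~\ref{alg:fast} gives the whole method, which we call B-EXH.

\begin{algorithm}[ht]
\caption{Exact method for sign constraints (B-EXH)}\label{alg:fast}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Q$, $c$ and $K$ with $K^{-1}I\preceq Q\preceq KI$.
\STATE \textbf{Initialization:} set $P=\emptyset$ and compute $Y_\ell,\dots,Y_0$.
\WHILE{$Y_0e_\theta\ne0$}
\FOR{$k=1,2,4,\dots$}
\STATE Let $j=\min\{\ell,\lceil\log_2(2kT)\rceil\}$.
\STATE Set $z=e_\theta$. For $i=0,\dots,j-1$, set $z_{D_i}\leftarrow-C_iz$.\label{line:warm}
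\STATE Apply the step \eqref{eq:pg} to $z$, $T$ times in succession.
\STATE Let $D=\{i\in U:z_i^2>K\Phi(z)\}$. If $|D|\ge k$, leave the for loop.
\ENDFOR
\STATE Append $D$ to $P$. In decreasing order of $j$, recompute the levels whose $P_j$ changed.
\ENDWHILE
\STATE Let $I=\{i:\text{the coordinate }v_i\text{ is in }P\}$. Return $v$ with $v_I=-Q_{II}^{-1}c_I$ and zeros elsewhere.
\end{algorithmic}
\end{algorithm}

We restart the algorithm with new random signs if it divides by zero, if it exceeds the operation budget in Theorem~\ref{thm:fast}, or if its output fails \eqref{eq:kkt}.

\subsection{Exact method for multi-class HSVM}\label{sec:log}
The equality constraints of M-HSVM can make the multipliers nonunique, and we use a different method. It applies to \eqref{eq:QP} with any $A\in\mathbb Z^{m\times N}$ whose entries are bounded in absolute value by an integer $M\geq1$. Scale the objective so that $\nu=1$, round $\bk$ up to a power of two, and set
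\[
\chi=\bk(mNM^2)^N,\qquad \varepsilon=\frac1{4m\chi},\qquad\tau=\frac1{128m^6\chi^5}.
\]

The method maintains a set $E$ of linearly independent rows known to be tight at $v^*$, and a set $U$ of undecided rows. The other rows have been discarded. With $H^0=AQ^{-1}A^\top$ and $q^0=h+AQ^{-1}c$, define
\begin{equation}\label{eq:schur}
H=H^0_{UU}-H^0_{UE}(H^0_{EE})^{-1}H^0_{EU},\qquad q=q^0_U-H^0_{UE}(H^0_{EE})^{-1}q^0_E.
\end{equation}
Consider the problem with constraints $A_Ev=h_E$ and $A_Uv\le h_U$. After the free multipliers are eliminated, its dual is
\begin{equation}\label{eq:dual}
\min_{\alpha\ge0}\ \psi(\alpha)=\tfrac12\alpha^\top H\alpha+q^\top\alpha .
\end{equation}
Algorithm~\ref{alg:log}, which we call M-EXH, decides one row from a low-precision solution of \eqref{eq:dual}. It then recomputes \eqref{eq:schur} exactly and rescales.

\begin{algorithm}[ht]
\caption{Exact method for integer constraint matrices (M-EXH)}\label{alg:log}
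\begin{algorithmic}[1]
\STATE \textbf{Input:} $Q,c,A,h$ and $\bk$ with $I\preceq Q\preceq\bk I$.
\STATE \textbf{Initialization:} $E=\emptyset$, $U=\{1,\dots,m\}$.
\WHILE{$U\ne\emptyset$ and the vector $q$ in \eqref{eq:schur} is nonzero}
\STATE Compute $H$ and $q$ by \eqref{eq:schur}, and divide $q$ by $\|q\|_\infty$.
\STATE Round the entries of $H$ and $q$ down to multiples of $\tau$, and add $m\tau I$ to the rounded matrix. Let $\hat\alpha$ minimize the resulting quadratic over $[0,m\chi]^U$.\label{line:round}
\STATE Let $\bar\alpha$ solve $\min_{\alpha,\beta}\{q^\top\alpha:\ \alpha\ge0,\ A_U^\top\alpha+A_E^\top\beta=A_U^\top\hat\alpha\}$. If $h=0$, take $\bar\alpha=\hat\alpha$.\label{line:lp}
\STATE Find $i\in U$ with $\bar\alpha_i>\varepsilon$ or $(H\bar\alpha+q)_i>\varepsilon$, and remove $i$ from $U$.\label{line:pick}
\STATE If $\bar\alpha_i>\varepsilon$ and row $i$ is not in the span of the rows in $E$, add $i$ to $E$.
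\ENDWHILE
\STATE Return the minimizer of the objective subject to $A_Ev=h_E$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity results}
Our main result concerns Algorithm~\ref{alg:fast}. Neither theorem below needs strict complementarity or any other nondegeneracy assumption.

\begin{theorem}\label{thm:fast}
Consider \eqref{eq:QP} with the constraint $v\ge0$, real $Q$ and $c$, and given $\nu$ and $\bk$. Algorithm~\ref{alg:fast} with restarts always returns $v^*$. Its expected number of operations is
\[
O\big(N^\omega\log^4N+\bk^2N^2\log^7(N\bk)\big).
\]
\end{theorem}

\begin{theorem}\label{thm:log}
Consider \eqref{eq:QP} with real $Q,c,h$, given $\nu$ and $\bk$, and $A\in\mathbb Z^{m\times N}$ with entries bounded by $M$. Algorithm~\ref{alg:log} is deterministic and returns $v^*$ after a number of operations polynomial in $m$, $N$, $\log M$ and $\log\bk$. On rational input, all numbers that occur have polynomial encoding length.
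\end{theorem}

Combining the theorems with Proposition~\ref{prop:qp} gives the following.

\begin{corollary}\label{cor:svm}
Let $\delta,\lambda_2,\lambda_3>0$ and $\lambda_1\ge0$, and let the samples be arbitrary real vectors.
\begin{enumerate}
\item[(a)] B-HSVM can be solved exactly in $\widetilde O((n+p)^\omega+\kappa^2(n+p)^2)$ expected operations. This is $\widetilde O((n+p)^\omega)$ when $\kappa\le(n+p)^{(\omega-2)/2}$.
\item[(b)] B-HSVM and M-HSVM can be solved exactly and deterministically with a number of operations polynomial in $n$, $p$, $J$ and $\log\kappa$. The method is strongly polynomial on every class of rational instances on which $\log\kappa$ is bounded by a polynomial in $n$, $p$ and $J$.
\end{enumerate}
\end{corollary}

For example, the last statement covers all instances with sample entries in $[-1,1]$ and $\delta,\lambda_2,\lambda_3\in[2^{-n},1]$.

\begin{remark}
The problem in Theorem~\ref{thm:fast} contains the linear system $Qv=g$. Indeed, if $t=\|g\|_1/\nu$ and $c=-g-tQ\ones$, then $v^*=Q^{-1}g+t\ones$. An exponent below $\omega$ in the theorem would therefore give the same exponent for the exact solution of dense well-conditioned linear systems.
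\end{remark}

\begin{remark}
Theorem~\ref{thm:fast} counts exact operations, as the bound $O(N^\omega)$ for linear systems does. It makes no claim about bit complexity or floating-point stability.
\end{remark}

\section{The role of the smoothing and ridge parameters}\label{sec:hard}
Whether linear programming has a strongly polynomial algorithm is a long-standing question, closely related to Smale's ninth problem \cite{Smale}. Extending the strongly polynomial part of Corollary~\ref{cor:svm} to $\delta=0$ or to $\lambda_2=0$ would answer it. By $\delta=0$ we mean the hinge loss.

\begin{theorem}\label{thm:hard}
Linear programming reduces in strongly polynomial time to finding an exact minimizer of \eqref{eq:B} with rational sample entries in $[-1,1]$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\delta=0$, $\lambda_1=0$ and $\lambda_2=\lambda_3=1/n$;
\item[(b)] $\delta=1$, $\lambda_1=1/4$, $\lambda_2=0$ and $\lambda_3=1$.
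\end{enumerate}
\end{theorem}

Replacing $\delta=0$ in (a), or $\lambda_2=0$ in (b), by $2^{-n}$ gives a class that is strongly polynomial by Corollary~\ref{cor:svm}.

\section{Conclusions}\label{sec:concl}
With positive smoothing and ridge parameters, the exact solution of a huberized SVM can be computed with a number of operations that depends only on the dimensions and the condition number. For well-conditioned binary problems, this number is within logarithmic factors of the cost of one dense linear system of order $n+p$.

The results are theoretical, and we have not tested the methods numerically. When $n$ and $p$ are very different, a known pattern can be turned into the solution with far fewer than $(n+p)^\omega$ operations, and we do not match that cost. We also do not know whether matrix multiplication time is possible deterministically, for M-HSVM, or with polylogarithmic dependence on $\kappa$.

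\appendix

\section{Proof of Proposition \ref{prop:qp}}
Let $\Lambda$ be diagonal, with entries $\lambda_3$ on the biases and $\lambda_2$ on the weights. Write $w$ for the part of $u$ that holds the weights. Since $1\le n\delta L\le n\kappa$, repeated doubling finds $t$ with $n\delta L\le t^2\le4n\delta L$ in $O(\log(n\kappa)+1)$ operations. By \eqref{eq:phi}, the objective of either model is the minimum over $r\in\R^{n'}$ of
\begin{equation}\label{eq:lift}
\frac tn\sum_i[r_i]_++\frac1{2n\delta}\|\ones-Xu-tr\|^2+\lambda_1\|w\|_1+\frac12u^\top\Lambda u .
\end{equation}
The Hessian of the quadratic part defines the form
\[
G(u,r)=u^\top\Lambda u+\frac{\|Xu+tr\|^2}{n\delta}\le2L\|u\|^2+8L\|r\|^2 .
\]
Clearly $\mu\|u\|^2\le G(u,r)$. Also,
\[
L\|r\|^2\le\frac{\|tr\|^2}{n\delta}\le\frac{2\|Xu+tr\|^2}{n\delta}+2L\|u\|^2 .
\]
Multiplying by $\mu/L\le1$ gives $\mu\|r\|^2\le2G(u,r)$. Hence $\frac\mu3\|(u;r)\|^2\le G(u,r)\le8L\|(u;r)\|^2$.

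Now write $(u;r)=v^+-v^-$ with $v=(v^+;v^-)\ge0$. In \eqref{eq:lift}, replace $[r_i]_+$ by $r_i^+$ and $|w_i|$ by $w_i^++w_i^-$, and add $\frac\mu3\langle v^+,v^-\rangle$. The new objective is quadratic. It is at least \eqref{eq:lift}, with equality when $v^+$ and $v^-$ have disjoint supports. Its minimizer therefore yields a minimizer of \eqref{eq:lift}. Its Hessian satisfies
\[
\frac\mu3\|v\|^2\le v^\top Qv=G(v^+-v^-)+\frac{2\mu}3\langle v^+,v^-\rangle\le17L\|v\|^2\qquad\text{for all }v\in\R^N .
\]
Thus we may take $\nu=\mu/3$ and $\bk=51\kappa$. Forming $Q$ takes one matrix product. Each equality in \eqref{eq:M} becomes two homogeneous inequalities with coefficients in $\{0,\pm1\}$. \qed

\section{Proof of Theorem \ref{thm:fast}}
If $\theta=0$, then $\pi(z)+R(z)=v^\top Qv+s^\top Q^{-1}s$. Since $|\pi(z)|\le\|z\|^2$, it follows that
\begin{equation}\label{eq:basic}
\pi(z)+R(z)\ge\|z\|^2/K\quad\text{and}\quad R(z)\le2K\|z\|^2\qquad\text{whenever }\theta=0 .
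\end{equation}

A vector is \emph{$r$-sparse} if it has at most $r$ nonzero entries. Call a draw of $S_j$ \emph{good} if
\begin{equation}\label{eq:good}
\|Y_j'z\|^2\le\|S_jY_j'z\|^2\le(1+\eta)^3\|Y_j'z\|^2\qquad\text{for all $2^{j+1}$-sparse }z .
\end{equation}
In Lemmas~\ref{lem:sketch}--\ref{lem:success} we assume that all draws so far are good and that all coordinates in $P$ are positive in $z^*$. Lemma~\ref{lem:success} shows that the second assumption is preserved.

\begin{lemma}\label{lem:sketch}
The inverses in \eqref{eq:sketch} exist. For every $j$ and every $2^{j+1}$-sparse $z$,
\[
R_{P_j}(z)\le\|Y_jz\|^2\le8R_{P_j}(z).
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$, with the sharper upper factor $4(1+\eta)^{3(\ell-j)}\le4e^{3/5}<8$. The case $j=\ell$ follows from the choice of $B$.

Assume the claim for $j+1$. The set $P$ contains no two partners, so $\pi$ vanishes on vectors supported on $P$. If $\supp(d)\subseteq D_j$, then \eqref{eq:basic} gives $\|Y_{j+1}d\|^2\ge R_{P_{j+1}}(d)\ge\|d\|^2/K$. Hence $Z_j$ has independent columns. By construction,
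\[
\|Y_j'z\|^2=\min_{\supp(d)\subseteq D_j}\|Y_{j+1}(z+d)\|^2,\qquad R_{P_j}(z)=\min_{\supp(d)\subseteq D_j}R_{P_{j+1}}(z+d).
\]
If $z$ is $2^{j+1}$-sparse, every vector $z+d$ here is $2^{j+2}$-sparse. So the bounds for level $j+1$ pass to the two minima. Applying \eqref{eq:good} completes the induction.
\end{proof}

Let $a_1\ge a_2\ge\cdots$ be the entries of $z^*_U$ in decreasing order, followed by zeros. By \eqref{eq:kkt}, $a_i=0$ for $i>N$. For a given level $j$, let $\bar z$ be $z^*$ with the coordinates in $P_j$ set to zero. Then $\bar z\in\mathcal Z$ and $\pi(\bar z)=R_{P_j}(\bar z)=0$.

\begin{lemma}\label{lem:gap}
Fix a level $j$ and let $\Psi=\pi+R_{P_j}$.
\begin{enumerate}
\item[(a)] If $\supp(d)\subseteq U\cup F$, then $\Psi(d)\ge\|d\|^2/K$.
\item[(b)] If $z\in\mathcal Z$, then $\Psi(z)\ge\|z-\bar z\|^2/K$ and $R_{P_j}(z)\le2K\|z-\bar z\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
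Let $d'$ be supported on $P_j$ and attain the minimum that defines $R_{P_j}(d)$. No partner of a coordinate in $P_j$ lies in $P\cup U$, so $\pi(d+d')=\pi(d)$. By \eqref{eq:basic},
\[
\Psi(d)=\pi(d+d')+R(d+d')\ge\|d+d'\|^2/K\ge\|d\|^2/K .
\]
This proves (a).

On $\mathcal Z$, only pairs of undecided coordinates contribute to $\pi$, and these are nonnegative. Thus $\Psi\ge0=\Psi(\bar z)$ on the convex set $\mathcal Z$, and so $\langle\nabla\Psi(\bar z),z-\bar z\rangle\ge0$. Expanding $\Psi$ at $\bar z$ and using (a) gives the first inequality in (b). The vector $\bar z$ lies in the kernel of the positive semidefinite form $R_{P_j}$. Hence $R_{P_j}(z)=R_{P_j}(z-\bar z)\le R(z-\bar z)$, and \eqref{eq:basic} gives the second inequality.
\end{proof}

Taking $j=0$ and $z=e_\theta$ in Lemmas~\ref{lem:sketch} and~\ref{lem:gap}, we get
\begin{equation}\label{eq:stop}
a_1^2/K\le\|Y_0e_\theta\|^2\le16KNa_1^2 .
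\end{equation}
So the while loop ends exactly when $z_U^*=0$. At that point $I=\supp(v^*)$ and $s_I^*=0$, and the output is $v^*$.

\begin{lemma}\label{lem:trial}
The trial with parameter $k$ ends at a point $z$ with
\[
\|z_U-z_U^*\|^2\le K\Phi(z)\le16K^2N\big(a_{2k}^2+\Gamma^{-\ell}a_1^2\big).
\]
\end{lemma}

\begin{proof}
We first bound the starting value. Let $z^{(i)}$ be the vector in line~\ref{line:warm} before step $i$, so that $z^{(0)}=e_\theta$. It is supported on $(P\setminus P_i)\cup\{\theta\}$ and is therefore $2^i$-sparse. By \eqref{eq:sketch}, $Y_{i+1}z^{(i+1)}=Y_i'z^{(i)}$. By \eqref{eq:good}, $\|Y_{i+1}z^{(i+1)}\|\le\|Y_iz^{(i)}\|$. The starting point $z^0=z^{(j)}$ lies in $\mathcal Z$ and has $\pi(z^0)=0$. Hence \eqref{eq:stop} gives
\begin{equation}\label{eq:start}
\Phi(z^0)\le16KNa_1^2 .
\end{equation}

Let $z^\circ\in\mathcal Z$ be obtained from $\bar z$ by setting to zero all but the $2k$ largest entries in $U$. Denote the iterates by $z^0,\dots,z^T$. These vectors, the vector $z^\circ$, and the differences $z^{t+1}-z^t$ and $z^\circ-z^t$ for $t<T$ all have at most $|F|+1+2kT\le2^j+2kT$ nonzero entries. Either $2^j\ge2kT$, or $j=\ell$ and $2^j\geq2N+1$. In both cases they are $2^{j+1}$-sparse, so Lemma~\ref{lem:sketch} applies to all of them.

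In particular, since $\pi(z^\circ)=0$, Lemma~\ref{lem:gap}(b) gives
\begin{equation}\label{eq:comp}
0\le\Phi(z^\circ)\le16K\|z^\circ-\bar z\|^2\le16KNa_{2k}^2 .
\end{equation}
By Lemma~\ref{lem:gap}(a) and \eqref{eq:basic}, each of the above differences $d$ satisfies
\[
\|d\|^2/K\le\Phi(d)\le17K\|d\|^2 .
\]

Put $\gamma=1/(17K^2)$ and $d=z^\circ-z^t$. The point $z^t+\gamma d$ is feasible in \eqref{eq:pg}. Since $\Phi$ is a quadratic form,
\begin{align*}
\Phi(z^{t+1})&\le\Phi(z^t)+\langle\nabla\Phi(z^t),z^{t+1}-z^t\rangle+17K\|z^{t+1}-z^t\|^2\\
&\le\Phi(z^t)+\gamma\big(\langle\nabla\Phi(z^t),d\rangle+\|d\|^2/K\big)\\
&\le\Phi(z^t)+\gamma\big(\Phi(z^\circ)-\Phi(z^t)\big).
\end{align*}
Therefore $\Phi(z^T)\le\Phi(z^\circ)+(1-\gamma)^T\Phi(z^0)$. The choice of $T$ gives $(1-\gamma)^T\le\Gamma^{-\ell}$, and the upper bound follows from \eqref{eq:start} and \eqref{eq:comp}. The lower bound follows from $\Phi(z^T)\ge\Psi(z^T)$ and Lemma~\ref{lem:gap}(b).
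\end{proof}

The next lemma is where the dependence on a nondegeneracy gap disappears. A trial can fail only if $a_{2k}$ is not much smaller than $a_k$, and this cannot continue until the entries run out.

\begin{lemma}\label{lem:success}
Every coordinate in $D$ is positive in $z^*$. If $a_1>0$, some trial with $k\le N$ finds $|D|\ge k$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{K\Phi(z)}$ at the end of a trial. By Lemma~\ref{lem:trial}, $|z_i-z_i^*|\le\rho$ for $i\in U$. Thus $i\in D$ implies $z_i^*>0$, and $z_i^*>2\rho$ implies $i\in D$. If $|D|<k$, then $a_k\le2\rho$, and so
\[
a_k^2\le\frac\Gamma2\big(a_{2k}^2+\Gamma^{-\ell}a_1^2\big).
\]
Suppose that $k=2^i$ with $i<\ell$ and $a_k^2\ge\Gamma^{-i}a_1^2$. Failure of this trial then implies
\[
a_{2k}^2\ge(2\Gamma^{-i-1}-\Gamma^{-\ell})a_1^2\ge\Gamma^{-i-1}a_1^2 .
\]
If all trials with $k\le N$ failed, induction from $i=0$ would give $a_{k'}>0$ for the least power of two $k'>N$. This is impossible.
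\end{proof}

\subsection*{Operation count}
We use the fact that triangular factorization and inversion of an $N\times N$ matrix take $O(N^\omega)$ operations \cite{BH}. To construct $B$, factor $Q=V\Delta V^\top$ with $V$ unit lower triangular and $\Delta$ diagonal. Each $\Delta_{ii}$ lies in $[1/K,K]$, so $O(\log(2K))$ operations find a number $\beta_i$ with $1\le\beta_i^2\Delta_{ii}\le4$. Take $B=\mathrm{diag}(\beta)V^{-1}$.

The matrices $Y_j$ and $Y_{j+1}$ have at most $m'=\min\{N,m_{j+1}\}$ rows and $2N+1$ columns. Splitting them into square blocks, we can evaluate \eqref{eq:sketch} in
\[
O\big(N(m')^{\omega-1}\big)=O\big(m'N^{\omega-1}\big)=O\big(2^j\ell^3N^{\omega-1}\big)
\]
operations. Level $j<\ell$ is computed at most $1+N/2^j=O(N/2^j)$ times. All levels together cost $O(\ell^4N^\omega)$.

A trial with parameter $k$ uses a level with $2^j\le4kT$. Line~\ref{line:warm} costs $O(2^jN)$. Each PG step needs one product with $Y_j$, one with $Y_j^\top$ and one selection, and so costs $O(2^j\ell^3N)$. The trial therefore costs $O(kT^2\ell^3N)$.

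Within one pass of the while loop, the parameters of all trials sum to less than twice the last one, hence to less than $2|D|$. The appended sets $D$ have total size at most $N$. All trials together thus cost
\[
O(T^2\ell^3N^2)=O\big(\bk^2N^2\log^7(N\bk)\big).
\]
The final linear system and the check of \eqref{eq:kkt} cost $O(N^\omega)$.

\subsection*{Success probability}
We use the following standard consequence of \cite[Theorem 4.6.1]{Vershynin}. There is an absolute constant $C$ with the following property. Fix a subspace of dimension at most $r$ and numbers $\eta,\zeta\in(0,\frac12)$. Let $G$ have independent uniform $\pm1$ entries and $m\ge C\eta^{-2}(r+\ln(1/\zeta))$ rows. Then, with probability at least $1-\zeta$, every $y$ in the subspace satisfies
\[
(1-\eta)\|y\|^2\le\|Gy\|^2/m\le(1+\eta)\|y\|^2 .
\]

When $S_j$ is drawn, $Y_j'$ is already determined. Put $r=2^{j+1}$. The images of the $r$-sparse vectors under $Y_j'$ lie in at most $(2N+1)^r$ subspaces. Apply the fact above to each of them with $\zeta=(2N+1)^{-r}/(8N)$. This requires $O(2^j\ell^3)$ rows, which fixes $C_0$. Since $(1+\eta)^2(1-\eta)\ge1$, the draw is good with conditional probability at least $1-1/(8N)$. Property \eqref{eq:good} covers all sparse vectors, so it is unaffected by the adaptive choices made later.

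Up to and including the first bad draw, there are at most $\ell+2N\le4N$ draws. Hence all draws are good with probability at least $1/2$. In that case the run returns $v^*$ within the budget computed above. Any output that passes \eqref{eq:kkt} is $v^*$, and the expected number of runs is at most two. \qed

\section{Proof of Theorem \ref{thm:log}}
We use two published results.
\begin{itemize}
\item A convex quadratic program with rational data can be solved exactly in time polynomial in its encoding length \cite{KTK}.
\item A linear program with an integer constraint matrix can be solved with a number of operations polynomial in the encoding length of that matrix. For rational data this is Tardos's theorem, and the numbers that occur have polynomial length \cite{Tardos}. For real objectives and right-hand sides see \cite{VY,DNV}.
\end{itemize}
The second result is not needed when $h=0$, which is the case for the SVMs.

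We prove the invariant that $v^*$ minimizes the objective subject to $A_Ev=h_E$ and $A_Uv\le h_U$. Under this invariant, \eqref{eq:dual} has a minimizer. Every minimizer $\alpha^*$ satisfies
\begin{equation}\label{eq:dualkkt}
H\alpha^*+q=s^*\ge0,\qquad(\alpha^*)^\top s^*=0,
\end{equation}
where $s^*=h_U-A_Uv^*$. Normalizing $q$ multiplies $\alpha^*$ and $s^*$ by the same positive number. Below, $\psi$, $\alpha^*$ and $s^*$ refer to the normalized problem, and $\psi^*$ is its optimal value.

\begin{lemma}\label{lem:chi}
We have $0\preceq H\preceq\chi I$, and every nonsingular principal submatrix of $H$ has smallest eigenvalue at least $1/\chi$. Some minimizer of \eqref{eq:dual} lies in $[0,m\chi]^U$.
\end{lemma}

\begin{proof}
First, $0\preceq H\preceq H^0_{UU}\preceq mNM^2I\preceq\chi I$. If the rows in a set $S$ are independent, then $|S|\le N$ and $\det(A_SA_S^\top)\ge1$. Thus the smallest eigenvalue of $A_SA_S^\top$ is at least $(mNM^2)^{-N}$, and that of $H^0_{SS}$ is at least $1/\chi$. If a principal submatrix $H_{S'S'}$ is nonsingular, then so is $H^0_{SS}$ for $S=E\cup S'$, and $H_{S'S'}^{-1}$ is a principal submatrix of $(H^0_{SS})^{-1}$. This proves the eigenvalue bound.

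Take a minimizer $\alpha^*$ with minimal support $S$. Suppose that $d\neq0$ is supported on $S$ and $Hd=0$. By \eqref{eq:dualkkt}, $q^\top d=(s^*)^\top d=0$. Moving along $d$ or $-d$ then gives a minimizer with smaller support, a contradiction. Since $H\succeq0$, it follows that $H_{SS}$ is nonsingular. Thus $\alpha^*_S=-H_{SS}^{-1}q_S$ has norm at most $\chi\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:prox}
There is a minimizer $\alpha^*$ of \eqref{eq:dual} with $\|\bar\alpha-\alpha^*\|\le\varepsilon$. Moreover, $\|H\bar\alpha+q-s^*\|\le\varepsilon$.
\end{lemma}

\begin{proof}
The matrix $\widetilde H$ formed in line~\ref{line:round} satisfies $0\preceq\widetilde H-H\preceq2m\tau I$. The rounded problem is therefore convex. On the box, its objective differs from $\psi$ by at most $m^4\chi^2\tau+m^2\chi\tau\le2m^4\chi^2\tau$. By Lemma~\ref{lem:chi},
\[
\psi(\hat\alpha)\le\psi^*+4m^4\chi^2\tau=\psi^*+\frac{\varepsilon^2}{2\chi}.
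\]

From \eqref{eq:schur},
\[
d^\top Hd=\min_\beta\,(A_U^\top d+A_E^\top\beta)^\top Q^{-1}(A_U^\top d+A_E^\top\beta).
\]
Hence line~\ref{line:lp} minimizes $q^\top\alpha$ over $\{\alpha\ge0:H\alpha=H\hat\alpha\}$. On this set $\psi(\alpha)-q^\top\alpha$ is constant. So the minimum exists and $\psi(\bar\alpha)\le\psi(\hat\alpha)$. If $Hd=0$ and $\beta$ is the minimizer in the last display, then $q^\top d=h_U^\top d+h_E^\top\beta$. When $h=0$ this vanishes, and $\hat\alpha$ is itself optimal in line~\ref{line:lp}.

Let $\alpha'$ be any minimizer of \eqref{eq:dual}, and put $d=\alpha'-\bar\alpha$. By \eqref{eq:dualkkt},
\[
\psi(\bar\alpha)-\psi^*=(s^*)^\top\bar\alpha+\tfrac12d^\top Hd .
\]
Thus $d^\top Hd\le\varepsilon^2/\chi$ and $\|Hd\|\le\varepsilon$. This is the second claim.

Consider the polyhedron of vectors $g$ with $Hg=Hd$ such that each $g_i$ is zero or has the sign of $d_i$. It contains $d$ and contains no line. Therefore $d=d'+d''$, where $d'$ is a convex combination of its vertices, $Hd''=0$, and both $d'$ and $d''$ obey the sign conditions.

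The support of a vertex $g$ indexes independent columns of $H$, and hence a nonsingular principal submatrix. By Lemma~\ref{lem:chi}, $\|g\|^2\le\chi g^\top Hg=\chi d^\top Hd\le\varepsilon^2$. It follows that $\|d'\|\le\varepsilon$.

Both $\bar\alpha+d'$ and $\bar\alpha+d''$ lie coordinatewise between $\bar\alpha$ and $\alpha'$, so both are nonnegative. Optimality in line~\ref{line:lp} gives $q^\top d''\ge0$. Consequently $\psi(\bar\alpha+d')=\psi(\alpha')-q^\top d''\le\psi^*$, and we may take $\alpha^*=\bar\alpha+d'$.
\end{proof}

\subsection*{Correctness}
Let $\bar s=H\bar\alpha+q$. By Lemma~\ref{lem:prox}, $\bar s_i\ge-\varepsilon$ for all $i$. If line~\ref{line:pick} found no index, we would have
\[
1\le\|q\|\le\|\bar s\|+\chi\|\bar\alpha\|\le\sqrt m\,(1+\chi)\varepsilon\le\tfrac12 .
\]
So an index $i$ exists.

If $\bar s_i>\varepsilon$, then $s_i^*>0$. Discarding a constraint that is slack at $v^*$ preserves the invariant, by convexity. If $\bar\alpha_i>\varepsilon$, then $\alpha_i^*>0$ for some minimizer, so row $i$ is tight at $v^*$ and may be imposed as an equality. If this row lies in the span of the rows in $E$, the equality is already implied, and the row may be discarded. Thus the invariant is preserved.

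The loop ends after at most $m$ rounds. At that point either $U$ is empty, or $q=0$ and $\alpha=0$ solves \eqref{eq:dual}. In both cases the output is $v^*$.

\subsection*{Operation count}
We have $\log\chi=O(\log\bk+N\log(mNM))$. The entries rounded in line~\ref{line:round} lie in $[-\chi,\chi]$, so bisection rounds each of them in $O(\log(\chi/\tau))$ operations. The rounded problem has encoding length polynomial in $m$ and $\log\chi$, whatever the original real data are. It is solved by \cite{KTK}. Line~\ref{line:lp} is a linear program with an integer constraint matrix built from $A$. The remaining work is linear algebra of polynomial dimension.

On rational input, $H$ and $q$ are recomputed from the original data in each round by Gaussian elimination. All numbers therefore have polynomial length. \qed

\section{Proof of Theorem \ref{thm:hard}}
De Loera, Haddock and Rademacher \cite{DHR} showed that linear programming reduces in strongly polynomial time to the following problem. Given rational points $g_1,\dots,g_r\in\R^d$, find the point $g^*$ of least Euclidean norm in their convex hull. We reduce this problem to each of the two cases.

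After dividing all points by $1+2\sum_j\|g_j\|_1$, we may assume that $\|g_j\|\le1/2$. Write $g^*=\sum_j\sigma_jg_j$ with $\sigma\ge0$ and $\ones^\top\sigma=1$. Optimality of $g^*$ means that
\begin{equation}\label{eq:mnp}
g_j^\top g^*\ge\|g^*\|^2\ \text{ for all }j,\qquad\text{with equality if }\sigma_j>0 .
\end{equation}

\medskip\noindent\emph{Case (a).}
Take $n=r$, $x_j=g_j$ and $y_j=1$. Multiplied by $n$, the objective is
\[
\sum_j[1-b-g_j^\top w]_++\tfrac12(b^2+\|w\|^2).
\]
Let $t=1/(1+\|g^*\|^2)$ and $(b;w)=t\,(1;g^*)=\sum_jt\sigma_j(1;g_j)$. By \eqref{eq:mnp}, every margin $b+g_j^\top w$ is at least one, with equality if $\sigma_j>0$. Since $t\sigma_j\in[0,1]$, zero is a subgradient at this point. It is therefore the unique minimizer, and $g^*=w/b$.

\medskip\noindent\emph{Case (b).}
Let $G=[g_1,\dots,g_r]$, with rows $\rho_1^\top,\dots,\rho_d^\top$. For each $k$ and each of the two vectors $x=\frac12(\ones\pm\rho_k)$, include the labeled samples $(x,+1)$ and $(-x,-1)$. Then $p=r$, $n=4d$, and the margins are
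\[
\tfrac12\big(\ones^\top w\pm(Gw)_k\big)\pm b
\]
with all four choices of signs. Wherever all margins lie in $(0,1)$, the average loss equals
\[
\tfrac12\big(1-\tfrac12\ones^\top w\big)^2+\frac{\|Gw\|^2}{8d}+\frac{b^2}2 .
\]

Let $t=1/(1+\|g^*\|^2/d)$, $w=t\sigma$ and $b=0$. The margins are $\frac t2(1\pm g_k^*)\in(0,1)$. The derivative of the loss in $b$ is zero, and its derivative in $w_j$ is
\[
-\frac14+\frac t{4d}\big(g_j^\top g^*-\|g^*\|^2\big).
\]
By \eqref{eq:mnp}, this number lies in $[-\frac14,\frac14]$ and equals $-\frac14$ if $w_j>0$. Hence $(0,t\sigma)$ is a minimizer.

The objective is constant on the segment from this point to any other minimizer, so each of its convex terms is affine on that segment. Since $\phi_H$ is strictly convex on $(0,1)$, all minimizers have the same margins. Every minimizer therefore satisfies $\ones^\top w=t$ and $Gw=tg^*$, and so $g^*=Gw/(\ones^\top w)$. \qed

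\end{document}
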